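# From Pathwise Bounds to Exercise Policies in Optimal Stopping

Claude

*Autonomous unpublished manuscript*

Pathwise optimization bounds the value of an optimal stopping problem by searching directly over martingales. Desai, Farias, and Moallemi, who introduced the method, asked how a policy should be obtained from its output. We show that a small duality gap is all that is needed. Given any martingale with gap $G$ and bounded penalized payoff, we construct a policy that loses at most $\epsilon(G+\eta)$. For fixed $\epsilon,\delta>0$, it uses $\eta^{-1-\delta}$ simulated transitions, up to a factor polynomial in the horizon, in any dimension. The martingale need not be close to the Doob martingale. The exponent of $\eta$ is optimal up to $\delta$, whereas without a good martingale a loss of $\eta$ requires order $\eta^{-2}$ transitions. The main tool is a splitting procedure that tosses, at small cost, a coin whose bias is within a constant factor of the optimal remaining regret. We also show that no fixed number of nested conditional expectations of the penalized payoff suffices, and that the result fails for general control problems.

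*Key words*: optimal stopping; martingale duality; pathwise optimization; Bermudan options; Bernoulli factories

## 1. Introduction

Consider the holder of an option who observes a Markov process $x_0,\dots,x_d$ and may collect a discounted payoff $g_t$ at one date of her choosing. The option is worth

$$J^*=\sup_\tau \mathsf E[g_\tau],$$

where $\tau$ ranges over stopping times. When the state has high dimension, $J^*$ is bracketed using two kinds of object:

- *Policies.* Any exercise rule gives a lower bound and tells the holder what to do. Such rules usually come from regression (Longstaff and Schwartz 2001).
- *Martingales.* Any martingale $M$ with $M_0=0$ gives the upper bound $\mathsf E[\max_t(g_t-M_t)]$ (Rogers 2002, Haugh and Kogan 2004). We call the excess of this bound over $J^*$ the *gap* of $M$, and denote it by $G$.

Traditionally the policy is computed first and the martingale is derived from it (Andersen and Broadie 2004). The pathwise optimization (PO) method of Desai et al. (2012) reverses this order by minimizing the upper bound over a linear family of martingales. Its authors then obtained good policies by an extra regression, without a guarantee, and listed policy generation as an open direction.

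The difficulty is that PO controls only the gap. The date that maximizes $g_t-M_t$ is not a stopping time. The martingale does not determine the level of the value function. Moreover, a martingale with zero gap can be far from the Doob martingale of the value process (Schoenmakers et al. 2013, Belomestny and Schoenmakers 2021). It is therefore unclear whether a tight upper bound is of any use to the holder.

Our contributions are as follows:

- *A Rounding Theorem.* Any martingale with gap $G$ can be converted into a policy that loses at most $\epsilon G$, for any fixed $\epsilon>0$. The cost is $G^{-1-\delta}$ simulated transitions, times a polynomial in the horizon. The same computation estimates $G$ to relative accuracy $\epsilon$. We assume only that the penalized payoff is bounded. Hence every guarantee for the PO upper bound is also a guarantee for a policy.

- *A New Algorithm.* We sort stopping opportunities by the order of magnitude of their regret and treat each order as a capped sum along a path. The caps are simulated by coins that are exactly linear below the cap. As a result, errors accumulate neither over dates nor over orders of magnitude.

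- *Limits.* Three elementary constructions complement the theorem:
  1. With $N$ simulated transitions, a loss of order $1/N$ is unavoidable even when $G=0$. Without a good martingale, a loss of order $1/\sqrt N$ is unavoidable.
  2. Rules built from $k$ nested conditional expectations of the penalized payoff can lose order $G^{1-2^{-k-1}}$. The policy of Desai et al., with exact regression, has $k=1$.
  3. In general control problems, an exact pathwise bound can coexist with an exponential cost of finding a good policy.

The results are theoretical. Our constants are large, and the degree of the polynomial in the horizon depends on $\epsilon$ and $\delta$. We do not claim that the algorithm competes with regression as it stands.

The closest earlier work is that of Chen and Goldberg (2018), who solve bounded stopping problems to any fixed additive accuracy in time polynomial in the horizon. At accuracy $G$, their bound is exponential in $1/G$. Our Lemma 1 is the first step of their expansion, and we use their algorithm at constant accuracy as a subroutine. They raise the question of relative error for cost minimization, which our argument also addresses. AmaniHamedani et al. (2026) derive threshold rules from dual martingales using a change of measure and stronger oracles. Their error is a fraction of the price, whereas ours is a fraction of the gap. Alfonsi et al. (2026) study how an approximate dual martingale can assist primal methods.

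Our splitting scheme resembles the RESTART method of rare-event simulation (Villén-Altamirano and Villén-Altamirano 1991). Sampling in proportion to a cost ratio also appears in Gupta et al. (2005). The exact caps use Bernoulli factories (Keane and O'Brien 1994, Holtz et al. 2011).

## 2. Formulation

Let $x_0,\dots,x_d$ be a Markov chain with Euclidean states, fixed $x_0$, and $d\ge1$. We include the history in the state, so path dependence is allowed. Write $\mathsf E_t$ for expectation given the information at date $t$. The payoffs $g_t$ are adapted and integrable. Stopping times may use independent randomization, and the *loss* of $\tau$ is $J^*-\mathsf E[g_\tau]$.

We are given a martingale $M$ with $M_0=0$. Define

$$Y_t\triangleq g_t-M_t,\qquad G\triangleq \mathsf E\big[\max_t Y_t\big]-J^*.$$

We assume that the oscillation of $Y$ is bounded, and choose units so that $|Y_s-Y_t|\le1$ on every path.

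A *call* to the simulator draws a successor of a previously seen state and evaluates $Y$ there. We measure cost in calls. The cost of finding $M$ is not counted. A *coin with mean $p$* is a procedure that returns heads with probability $p$, independently at each toss.

### 2.1. The Gap as a Stopping Problem

Define the *regret* of stopping at date $t$ by

$$c_t\triangleq \mathsf E_t\big[\max_{0\le s\le d}Y_s-Y_t\big]\in[0,1].$$

A coin with mean $c_t$ costs at most $d$ calls: complete the path, and return heads with probability $\max_sY_s-Y_t$. Let $V$ be the minimal expected regret, so that

$$V_d=c_d,\qquad C_t\triangleq\mathsf E_t[V_{t+1}],\qquad V_t=\min\{c_t,C_t\}.$$

**Lemma 1.** *We have $V_0=G$, and the loss of any stopping time $\tau$ is $\mathsf E[c_\tau]-V_0$.*

*Proof.* By optional stopping, $\mathsf E[c_\tau]=\mathsf E[\max_tY_t]-\mathsf E[g_\tau]$. Minimize over $\tau$. □

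### 2.2. The Rounding Theorem

**Theorem 1.** *Fix $\epsilon,\delta\in(0,1)$. There are an algorithm and a polynomial $\mathcal P$, depending only on $\epsilon$ and $\delta$, such that the following holds for every problem above and every $\eta\in(0,1/2]$. Using at most $\mathcal P(d)\,\eta^{-1-\delta}$ calls, the algorithm*

*(i) implements a stopping time with loss at most $\epsilon(G+\eta)$, and*

*(ii) estimates $G$ to within $\epsilon(G+\eta)$, with probability at least $3/4$.*

*If $\epsilon$ in (i) is replaced by a sufficiently large constant depending only on $\delta$, then $O_\delta(d^2\log^2(2d)\,\eta^{-1-\delta})$ calls per decision suffice.*

The algorithm is not told $G$. From here on, its only access to the regret is through a coin with mean $c_t$. The proof therefore applies to any problem of minimizing $\mathsf E[c_\tau]$ with costs in $[0,1]$. It gives relative error $2\epsilon$ whenever the optimal cost is at least $\eta$.

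## 3. The Splitting Method

### 3.1. Policies from Relative Estimates

Let $\bar c_t,\bar C_t,\bar V_t$ denote $c_t+\eta$, $C_t+\eta$, $V_t+\eta$. It is enough to estimate these quantities with small relative error, provided that doubtful cases are resolved in favor of stopping.

**Lemma 2.** *Suppose that at each date $t<d$ we generate, from $x_t$ and fresh randomness, estimates satisfying*

$$\bar c_t/\rho\le\hat c_t\le\bar c_t,\qquad \bar C_t\le\hat C_t\le\rho\,\bar C_t .$$

*Let $\tau$ be the first date with $\hat c_t\le\hat C_t$, or $d$ if there is none. Then $\tau$ has loss at most $(\rho^2-1)(G+\eta)$.*

*Proof.* If $t<\tau$, then $\bar c_t>\bar C_t$, so $\bar V_t=\bar C_t$. Thus $\bar V_{t\wedge\tau}$ is a martingale. If $\tau<d$, then $\bar c_\tau\le\rho^2\bar C_\tau$, so $\bar c_\tau\le\rho^2\bar V_\tau$. The last inequality also holds if $\tau=d$. Hence $\mathsf E[\bar c_\tau]\le\rho^2\bar V_0$, and Lemma 1 applies. □

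### 3.2. An Exactly Linear Cap

Fix a nondecreasing $C^\infty$ function $\psi$ on $[0,\infty)$ that equals $x$ on $[0,1]$, is constant on $[2,\infty)$, and satisfies $\psi(x)\le\min\{x,5/4\}$. Note that $\psi(x)\ge\min\{x,1\}$.

We use the following theorem of Holtz et al. (2011). Let $\alpha>0$ be a noninteger, and let $f:[0,1]\to(0,1)$ belong to $C^\alpha$. Then a coin with mean $f(z)$ can be simulated from a coin with unknown mean $z$ and auxiliary randomness. The number $N$ of tosses satisfies $\mathsf P(N>k)=O(k^{-\alpha/2})$, uniformly in $z$. For $\alpha=5/2$, the mean of $N$ is therefore uniformly bounded.

**Lemma 3.** *There is an absolute constant $\beta\ge1$ with the following property. For each $\mu>0$, a procedure $\mathrm{Cap}_\mu$ turns a coin with unknown mean $p$ into a coin with mean $\psi(\mu p)/2$. It uses at most $\beta\min\{\mu,1/p\}$ tosses in expectation.*

*Proof.* Toss the given coin a Poisson$(\mu)$ number of times, stopping at the first head, and report whether a head occurred. This gives a coin with mean $z=1-e^{-\mu p}$, at an expected cost of at most $\min\{\mu,1/p\}$ tosses.

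The function $f(z)=\psi(-\log(1-z))/(2z)$ extends smoothly to $[0,1]$. It satisfies

$$\frac12\le f\le\frac{5/4}{2(1-e^{-1})}<1.$$

Toss the $z$-coin once. If it shows tails, return tails. Otherwise return a coin with mean $f(z)$. The result has mean $zf(z)=\psi(\mu p)/2$ and uses a bounded expected number of $z$-coins. □

We fix the constants

$$K\triangleq8\beta,\qquad B\triangleq K+2,\qquad \Theta\triangleq90\beta^2,\qquad R\triangleq\Theta^{2/\delta},\qquad L\triangleq 8RB.$$

The scales of regret are $\kappa_j\triangleq R^{-j}$ for $0\le j\le n$, where $n\triangleq\lceil\log_R(1/\eta)\rceil$. Put $S\triangleq\sum_{j\le n}\kappa_j\in[1,2]$.

### 3.3. Labels

Each simulated state receives a label that approximates its regret. Let $\Lambda\ge1$ be a confidence parameter. *Test $j$* tosses the regret coin $\lceil\Lambda/\kappa_j\rceil$ times and passes if the fraction of heads is at least $\kappa_j$. The label $b_t$ is $\kappa_j$ for the first test $j\le n$ that passes, and is $0$ if none does.

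A test *errs* if it passes when $c_t\le\kappa_j/2$ or fails when $c_t\ge2\kappa_j$. By the Chernoff bound, this has probability at most $e^{-\Lambda/6}$. Until §4.4 we analyze *corrected* tests, in which an erroneous answer is replaced by the right one. Then, surely,

$$b_t\le2c_t,\qquad c_t\le2Rb_t+2\eta. \tag{1}$$

We regard the labels as part of the state. They are drawn from $x_t$ with fresh randomness, so they do not change $c$, $C$, or $V$. Tests are run only when needed, and their outcomes are remembered. Comparing $b_t$ with $\kappa_j$ requires only tests $0,\dots,j$, which cost $O(d\Lambda R^j)$ calls.

### 3.4. The Recursive Coins

For each level $j$ and each state at date $t$, we define three coins.

- **Coin $\mathsf X_j$.** If $b_t<\kappa_j$, return tails. If $b_t>\kappa_j$, return $\mathsf D_j$. If $b_t=\kappa_j$, return $\mathsf U_j$.

- **Coin $\mathsf D_j$.** If $t=d$, return tails. Otherwise draw a fresh successor state and return $\mathsf X_j$ there.

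- **Coin $\mathsf U_j$.**
  1. Decide whether to place a *mark*. If $t=d$, mark with probability $1/K$. If $t<d$ and $j=0$, do not mark. If $t<d$ and $j\ge1$, then with probability $2/K$ apply $\mathrm{Cap}_{BR}$ to $\mathsf U_{j-1}$, and mark exactly when this is done and gives heads.
  2. If there is no mark, return $\mathsf D_j$.
  3. If there is a mark, return heads with probability $K/B$. Otherwise return the result of applying $\mathrm{Cap}_B$ to $\mathsf D_j$.

Write the means of these coins as $X^j_t$, $D^j_t$, and $U^j_t$, each divided by $B\kappa_j$. Let $\psi_j(x)\triangleq\kappa_j\psi(x/\kappa_j)$ and $U^{-1}\triangleq0$. Set $a^j_t\triangleq\psi_j(U^{j-1}_t)$ for $t<d$, and $a^j_d\triangleq\kappa_j$. A mark is placed with probability $q^j_t=a^j_t/(K\kappa_j)$. Therefore

$$
\begin{aligned}
X^j_t&=\mathbb I_{\{b_t=\kappa_j\}}U^j_t+\mathbb I_{\{b_t>\kappa_j\}}D^j_t,\\
D^j_t&=\mathsf E_t[X^j_{t+1}]\quad(t<d),\qquad D^j_d=0,\\
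U^j_t&=q^j_t\big(K\kappa_j+\psi_j(D^j_t)\big)+(1-q^j_t)D^j_t .
\end{aligned}\tag{2}
$$

Level $j$ accounts for the extra cost that arises when stops with label $\kappa_j$ cease to be free. The quantity $a^j_t$ stands for the cost of passing up one such stop and waiting for the next. Recursion (2) adds these costs exactly while their expected total is below $\kappa_j$, and keeps that total below $B\kappa_j$ otherwise.

Finally, define **coin $\mathsf W$**. With probability $1/2$ it returns a coin with mean $\eta$. Otherwise it picks $j$ with probability $\kappa_j/S$ and returns $\mathsf X_j$. Its mean is

$$W_t=\frac\eta2+\frac{\Xi_t}{2BS},\qquad\text{where }\ \Xi_t\triangleq\sum_{j=0}^nX^j_t .$$

## 4. Theory

The following result is the core of the paper. We prove its first part in §4.1 and its second in §4.2. In §§4.3–4.5 we deduce Theorem 1 and a guarantee for the PO method. The remaining subsections establish the limits described in §1.

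**Theorem 2.** *With corrected tests:*

*(i) $W$ is a submartingale, and $W_t\le\bar V_t\le LW_t$ at every state.*

*(ii) One toss of $\mathsf W$ uses $O(d^2\Lambda\,\eta^{-\delta/2})$ calls in expectation.*

### 4.1. Accuracy of the Coin

*Proof of Theorem 2(i).* Backward induction in (2) shows that $X^j_t$, $D^j_t$, and $U^j_t$ are at most $B\kappa_j$. Moreover,

$$\min\{\kappa_j,\;a^j_t+D^j_t\}\le U^j_t\le a^j_t+D^j_t. \tag{3}$$

Indeed, if $D^j_t\le\kappa_j$, then $U^j_t=a^j_t+D^j_t$. Otherwise $\kappa_j\le\psi_j(D^j_t)\le D^j_t$.

Let $V^j$ and $C^j$ be the optimal value and continuation value for the stopping costs $b_t\mathbb I_{\{b_t\ge\kappa_j\}}$. Set $V^{-1}=C^{-1}=0$. These quantities increase with $j$, and $V^n$ is the value for the costs $b_t$.

*Lower bound.* We claim that

$$X^j_t\ge V^j_t-V^{j-1}_t\quad(t\le d),\qquad U^j_t\ge\min\{\kappa_j,C^j_t\}\quad(t<d). \tag{4}$$

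We use induction on $j$ and, for fixed $j$, backward induction on $t$. At $t=d$, both sides of the first inequality equal $\kappa_j\mathbb I_{\{b_d=\kappa_j\}}$. For $t<d$, the induction hypotheses give

$$D^j_t\ge C^j_t-C^{j-1}_t\ge0,\qquad a^j_t\ge\min\{\kappa_j,C^{j-1}_t\}.$$

Together with (3), these yield the second inequality in (4). For the first there are three cases.

- If $b_t<\kappa_j$, then $V^j_t=V^{j-1}_t=0$.
- If $b_t=\kappa_j$, then $V^{j-1}_t=0$ and $V^j_t=\min\{\kappa_j,C^j_t\}\le U^j_t$.
- If $b_t>\kappa_j$, then $V^j_t-V^{j-1}_t=\min\{b_t,C^j_t\}-\min\{b_t,C^{j-1}_t\}\le D^j_t$.

This proves (4). Summing over $j$ gives $\Xi_t\ge V^n_t$.

*Upper bound.* If $b_t=0$, then $\Xi_t=0$. If $b_t=\kappa_j$, then

$$\Xi_t=U^j_t+\sum_{i>j}D^i_t\le B\sum_{i\ge j}\kappa_i\le BS\,b_t .$$

For $t<d$, (3) gives $U^i_t\le U^{i-1}_t+D^i_t$ for every $i$, and so $U^j_t\le\sum_{i\le j}D^i_t$. In all cases, therefore,

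$$\Xi_t\le\sum_iD^i_t=\mathsf E_t[\Xi_{t+1}].$$

Thus $\Xi/(BS)$ is a submartingale lying below $b$, and backward induction gives $\Xi\le BS\,V^n$.

By (1), $V^n\le2V$ and $V\le2RV^n+2\eta$. Consequently $W\le\eta/2+V\le\bar V$, and $\bar V\le2R\,\Xi+3\eta\le LW$. □

### 4.2. Cost of the Coin

A level-$j$ coin may call level $j-1$ at every date, which suggests a cost of $d^j$. Two facts prevent this. A lower-level path ends at the next label of size at most $\kappa_j$, so frequent calls are short. In addition, a lower-level coin restarts only after a mark, so its restarts can be charged to its heads.

Charge $R^j$ units for each successor drawn by $\mathsf D_j$. By §3.3, each unit pays for $O(d\Lambda)$ calls, including the tests. Let $\zeta_j(t)$ be the first date after $t$ whose label is below $\kappa_j$, or $d$ if there is none. Put

$$\ell_j(t)\triangleq\mathsf E_t[\zeta_j(t)-t]\le d.$$

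**Lemma 4.** *Let $A_j\triangleq\Theta^{j+1}R^j$. At any state at date $t$, each of the coins $\mathsf U_j$ and $\mathsf D_j$ has expected charge at most $A_j(\ell_j(t)+d\,p)$, where $p$ is the mean of that coin.*

*Proof.* The decision of $\mathrm{Cap}$ to make a toss is independent of the outcome and charge of that toss. Its expected charge is therefore the expected number of tosses times the expected charge per toss. In particular, induction on the level and backward induction on the date show that all expected charges are finite, uniformly over states.

We prove the stated bound by induction on $j$, with $A_{-1}\triangleq0$. Call the execution of a level-$j$ coin up to its first level-$j$ mark, or until it returns without one, a *pass*. Let $m$ be the probability that the pass ends in a mark. Step 3 gives $p\ge mK/B\ge m/2$.

*The charge of a pass.* Suppose that $j\ge1$ and that the pass executes Step 1 at a date $r<d$. Let $p'$ be the mean of $\mathsf U_{j-1}$ there. By Lemma 3 and the induction hypothesis, this step has expected charge at most

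$$\frac{2\beta}{K}\min\{BR,1/p'\}\,A_{j-1}\big(\ell_{j-1}(r)+d\,p'\big)\le A_{j-1}\big(4\beta R\,\ell_{j-1}(r)+2\beta d\,q^j_r\big).$$

Here we used $B\le2K$ and $\min\{BRp',1\}\le\psi(BRp')=Kq^j_r$.

Now sum over the dates $r$ at which the pass executes Step 1. The expected sum of $q^j_r$ is $m$. For the other term, extend the path of the pass to date $d$. The intervals $(r,\zeta_{j-1}(r)]$ are disjoint, because each ends no later than the next date with label $\kappa_j$. They all lie in $(t,\zeta_j(t)]$. Whether Step 1 is executed at $r$ is determined before the path leaves $r$, so the expected sum of $\ell_{j-1}(r)$ is at most $\ell_j(t)$.

Adding the charge for the successors drawn by the pass itself, we find that a pass has expected charge at most

$$A'\big(\ell_j(t)+d\,m\big),\qquad A'\triangleq R^j+4\beta RA_{j-1}. \tag{5}$$

This also holds for $j=0$.

*The charge after a mark.* Let $F$ be the supremum, over states, of the expected charge of applying $\mathrm{Cap}_B$ to $\mathsf D_j$. Consider a state at which a pass of $\mathsf D_j$ has mark probability $m'$. There, $\mathrm{Cap}_B$ makes at most $\beta\min\{B,2/m'\}$ tosses in expectation. By (5), each has expected charge at most $2A'd+2m'F/B$. Hence

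$$F\le2\beta BA'd+\frac{4\beta}{B}F.$$

Since $F$ is finite and $B\ge8\beta$, we obtain $F\le4\beta BA'd$.

The expected charge of the whole coin is therefore at most

$$A'\big(\ell_j(t)+d\,m\big)+\frac{2m}{B}F\le18\beta A'\big(\ell_j(t)+d\,p\big).$$

Finally, $18\beta A'\le(18\beta+72\beta^2\Theta^j)R^j\le A_j$. □

*Proof of Theorem 2(ii).* Including the tests at its initial state, $\mathsf W$ has expected charge at most

$$\sum_{j\le n}\kappa_j(R^j+2dA_j)=O(d\,\Theta^n).$$

Our choices of $R$ and $n$ give $\Theta^n\le\Theta\,\eta^{-\delta/2}$. □

### 4.3. Removing the Constant Factor

We next use $W$ to change measure, as in the multiplicative Doob decomposition (see Chen and Glasserman 2007). This turns a relative-error problem into an additive-error problem with bounded costs.

Fix a state at date $t<d$. Let $\mathsf Q$ be the law obtained by multiplying each transition probability of the labeled chain by $W_{s+1}/\mathsf E_s[W_{s+1}]$. Define

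$$\gamma_s\triangleq\frac{\mathsf E_s[W_{s+1}]}{W_s},\qquad \Gamma_s\triangleq\prod_{r=t+1}^{s-1}\gamma_r,\qquad h_s\triangleq\min\Big\{\frac{\bar c_s}{W_s},L\Big\}.$$

By Theorem 2, we have $\gamma_s\ge1$ and $h_s\in[1,L]$. The ratio $u_s\triangleq\bar V_s/W_s$ lies in $[1,L]$ and satisfies

$$u_d=h_d,\qquad u_s=\min\{h_s,\;\gamma_s\mathsf E^{\mathsf Q}_s[u_{s+1}]\}.$$

It follows that

$$\bar C_t=\mathsf E_t[W_{t+1}]\cdot v,\qquad v\triangleq\min_{t<\tau\le d}\mathsf E^{\mathsf Q}[\Gamma_\tau h_\tau]\in[1,L]. \tag{6}$$

The factor $\Gamma$ may be large. The next lemma shows that it can be truncated at a constant. Its proof is a martingale form of the higher-integrability argument of Gehring (1973).

**Lemma 5.** *There is a constant $H$, depending only on $L$ and $\epsilon$, such that the costs $Z_s\triangleq\min\{\Gamma_sh_s,H\}$ satisfy*

$$v-\epsilon\le\min_{t<\tau\le d}\mathsf E^{\mathsf Q}[Z_\tau]\le v.$$

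*Proof.* The upper bound is immediate. Take $H=L^2(2L)^k$, with $k$ chosen below. Let $N$ be the optimal value process for $Z$ under $\mathsf Q$, and let $\tau$ be the first date after $t$ with $N_s=Z_s$. The process $N$ stopped at $\tau$ is a martingale. Since $\Gamma$ is nondecreasing,

$$\min\{\Gamma_s,H\}\le N_s\le L\min\{\Gamma_s,H\}.$$

This has two consequences. First, $N_r\ge N_s/L$ for $r\ge s$. Second, $N_{s+1}\le LN_s$ for $s<\tau$, because $\Gamma_{s+1}$ is known at date $s$ and

$$N_s=\mathsf E^{\mathsf Q}_s[N_{s+1}]\ge\min\{\Gamma_{s+1},H\}.$$

For $x\ge L$, let $\sigma_x$ be the first date with $N_s>x$. Put

$$\phi(x)\triangleq\mathsf E^{\mathsf Q}[N_\tau;\ \sigma_x\le\tau]=\mathsf E^{\mathsf Q}[N_{\sigma_x};\ \sigma_x\le\tau].$$

Since $N_{t+1}\le L$, we have $\phi(L)\le L$, and $N_{\sigma_x}\le Lx$ on $\{\sigma_x\le\tau\}$. From date $\sigma_x$, the maximal inequality shows that the stopped martingale exceeds $2Lx$ with conditional probability at most $1/2$. When it does not, it still ends at or above $N_{\sigma_x}/L$. Therefore

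$$\phi(2Lx)\le\Big(1-\frac1{2L}\Big)\phi(x),\qquad\text{so}\qquad \phi(H/L)\le L\Big(1-\frac1{2L}\Big)^k .$$

Let $\nu$ be the first date $s<d$ with $\Gamma_{s+1}>H/L$, or $d$ if there is none. This is a stopping time, and $Z_s=\Gamma_sh_s$ for $s\le\nu$. If $\nu<\tau$, then $N_{\nu+1}>H/L$. Thus

$$v\le\mathsf E^{\mathsf Q}[Z_{\tau\wedge\nu}]\le\mathsf E^{\mathsf Q}[Z_\tau]+H\,\mathsf Q(\sigma_{H/L}\le\tau)\le\mathsf E^{\mathsf Q}[Z_\tau]+L\,\phi(H/L).$$

Choose $k$ so that $L^2(1-1/(2L))^k\le\epsilon$. □

### 4.4. Proof of the Rounding Theorem

We use Corollary 2 of Chen and Goldberg (2018). Consider a stopping problem with at most $d$ dates and observable costs in $[0,1]$. For $\epsilon',\delta'\in(0,1)$, their algorithm estimates the minimal expected cost to within $\epsilon'$, with probability at least $1-\delta'$. It draws at most

$$e^{200/\epsilon'^2}\big(d\,(1+\log(1/\delta'))\big)^{6/\epsilon'}$$

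sample paths, each conditioned on a given history.

*Proof of Theorem 1.* It suffices to treat small $\epsilon$ and to obtain an absolute constant multiple of $\epsilon$ in place of $\epsilon$. We first estimate $\bar C_t$ at a given state, using corrected tests.

1. *Sample from $\mathsf Q$.* Draw a successor and accept it if $\mathsf W$ shows heads there. Repeat until acceptance, and then complete the label of the accepted state. This produces an exact transition of $\mathsf Q$. Since $W\ge\eta/2$, the expected number of trials is at most $2/\eta$. Completing the label costs $O_\delta(d\Lambda/\eta)$ calls.

2. *Observe the costs.* At each accepted state, estimate $\bar c_s/2$, $W_s$, and, if $s<d$, $\mathsf E_s[W_{s+1}]$. Each is the mean of an available coin and is at least $\eta/2$. Thus $O(\Lambda\theta^{-2}/\eta)$ tosses give relative error at most $\theta$, except with probability $e^{-\Lambda/6}$. For now, correct any estimate that misses this tolerance.

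   Substitute the estimates into $Z_s$ to obtain $\hat Z_s\in[0,H]$. Only $O(d)$ factors are involved. If $\theta$ is a small enough multiple of $\epsilon/(dH)$, then $|\hat Z_s-Z_s|\le\epsilon$ for all $s$. Adjoining the estimates to the state does not change the optimal value for $Z$, because they use fresh randomness.

3. *Solve the bounded problem.* Apply the algorithm of Chen and Goldberg to the costs $\hat Z/H$, with $\epsilon'=\epsilon/H$ and $\delta'=1/20$. By Lemma 5, this estimates $v$ to within $3\epsilon$. Multiply by an estimate of $\mathsf E_t[W_{t+1}]$ obtained as in Step 2. Since $v\ge1$, (6) gives $\bar C_t$ with relative error $O(\epsilon)$.

By Theorem 2(ii), the expected number of calls is at most a polynomial in $d$ times $\Lambda^2\eta^{-1-\delta/2}$. A bound of the same form holds for the expected number of tests and estimates.

We now remove the corrections. Run the actual and corrected algorithms on the same randomness. They agree until a test or estimate errs, and each does so with conditional probability at most $e^{-\Lambda/6}$. Take $\Lambda$ to be a sufficiently large multiple of $\log(2d/\eta)$. The two runs then differ with probability at most $1/20$. Abort the actual run after 20 times the bound on the corrected run's expected cost. It succeeds with probability at least $17/20$.

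The median of $O(\log(d/(\epsilon\eta)))$ independent runs fails with probability at most $\epsilon\eta/(4d)$. Direct tosses estimate $\bar c_t$ with the same accuracy and confidence. After multiplication by factors $1\pm O(\epsilon)$, these estimates satisfy the hypotheses of Lemma 2 with $\rho=1+O(\epsilon)$.

Along the holder's path, some estimate fails with probability at most $\epsilon\eta/2$. Regrets lie in $[0,1]$, so failures add at most this amount to the loss. This proves (i). The identity $G+\eta=\min\{\bar c_0,\bar C_0\}$ gives (ii). The powers of $\log(1/\eta)$ in the cost are absorbed by $\eta^{-\delta/2}$.

For the last assertion, omit Steps 1–3. By Theorem 2(i), $\mathsf E_t[W_{t+1}]$ is within a factor $L$ of $\bar C_t$, and $O(1/\eta)$ tosses estimate it within a factor of two with probability at least $19/20$. Remove the corrections and take medians as before. Then apply Lemma 2 with $\rho=4L$. □

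### 4.5. A Policy Guarantee for Pathwise Optimization

Let $M^r$ be the martingale generated by a combination $\Phi r$ of basis functions, and write $G(r)$ for its gap. Let $M^*$ be the Doob martingale of the optimal value process.

**Corollary 1.** *Suppose that $r_{\mathsf{PO}}$ minimizes $G(r)$ and that $M^{r_{\mathsf{PO}}}$ satisfies the normalization of §2. The policy of Theorem 1 has loss at most*

$$\epsilon\Big(\min_rG(r)+\eta\Big)\le\epsilon\Big(2\inf_r\|M^r_d-M^*_d\|_2+\eta\Big).$$

*Proof.* Almost surely, $\max_t(g_t-M^*_t)=J^*$ (Rogers 2002). Hence $G(r)\le\mathsf E[\max_t|M^r_t-M^*_t|]$. Apply Doob's inequality. □

Martingale differences are orthogonal, so the norm on the right is $\sqrt d$ times the root-mean-square error in those differences. This is the finite horizon form of the guarantee that Desai et al. prove for their upper bound. The policy depends on $\Phi r$ only through $M^r$, so the undetermined coefficient of a constant basis function plays no role.

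### 4.6. Comparison to the Limits of Simulation

**Theorem 3.** *Consider any method that makes at most $N\ge1$ calls, and take $d=1$ and $M=0$.*

*(i) There is a problem with $G=0$ on which it loses at least $1/(16N)$.*

*(ii) There is a problem on which it loses at least $1/(24\sqrt N)$.*

*Proof.* Let $g_0=1/2$. In each part we give two problems that require opposite decisions, and whose $N$-sample laws are within $1/2$ in total variation. The method then decides wrongly with probability at least $1/4$ on one of them.

For (i), let $g_1=1/2$ except on an event of probability $1/(2N)$. On that event, $g_1=1$ in one problem and $g_1=0$ in the other. Both gaps are zero, and a wrong decision loses $1/(4N)$.

For (ii), let $g_1$ be Bernoulli with mean $1/2\pm\theta$, where $\theta=1/(6\sqrt N)$. The relative entropy per sample is at most $16\theta^2$, so Pinsker's inequality gives the required bound. A wrong decision loses $\theta$. □

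### 4.7. Comparison to Nested Conditional Expectations

Following the adapted distributions of Hoover and Keisler (1984), let $I^0_t\triangleq(Y_0,\dots,Y_t)$. Let $I^{k+1}_t$ be the list of conditional laws of $I^k_d$ given the information at dates $0,\dots,t$. Note that $I^{k+1}_t$ determines $I^k_t$. A rule has *depth $k$* if its decision at date $t$ uses only $I^k_t$ and independent randomness.

With exact conditional expectations in place of regression, the policy of Desai et al. (2012, §3.3) stops when $Y_t\ge\mathsf E_t[\max_{s>t}Y_s]$. It has depth one.

**Theorem 4.** *For every $k\ge0$ and $\theta\in(0,1)$, there is a problem with $d=2k+2$ and $G\le(k+1)\theta$ on which every rule of depth $k$ loses at least*

$$\theta^{1-2^{-k-1}}-(k+1)\theta.$$

*Proof.* Take $M=0$, and let payoffs be the negatives of the costs described below. Put $\pi_i\triangleq\theta^{2^{-i-1}}$ and $w_i\triangleq\theta/\pi_i$. Then $w_{-1}=1$ and $w_i=\pi_iw_{i-1}$.

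Problems $\mathcal A_{-1}$ and $\mathcal B_{-1}$ have a single date, with costs $1$ and $0$. For $i\ge0$, both $\mathcal A_i$ and $\mathcal B_i$ have cost $1$ at date 0 and cost $w_i$ at date 1. At date 2, both begin a copy of $\mathcal A_{i-1}$ with probability $\pi_i$, and a copy of $\mathcal B_{i-1}$ otherwise. The choice is revealed at date 2 in $\mathcal A_i$ and at date 1 in $\mathcal B_i$.

By induction, the optimal cost of $\mathcal A_i$ is $w_i$. In $\mathcal B_i$, stop at date 1 exactly when $\mathcal A_{i-1}$ has been chosen. This contributes $\pi_iw_i=\theta$, so the optimal cost of $\mathcal B_i$ is at most $(i+1)\theta$. Costs are nonnegative, so the same bound holds for its gap.

We claim that $I^i$ has the same law in $\mathcal A_i$ and $\mathcal B_i$. Assume this for $i-1$; nothing is assumed when $i=0$. Realize both problems on one probability space, where their filtrations differ only at date 1. We check, for $l=0,\dots,i$, that $I^l$ is the same process in both, is deterministic at dates 0 and 1, and is a fixed function of the depth-$l$ data of the chosen subproblem.

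This is clear for $l=0$. If it holds for some $l<i$, then the law of $I^l$ does not depend on which subproblem is chosen. Revealing that choice at date 1 therefore leaves the conditional law unchanged, and the statement follows for $l+1$. This proves the claim.

A rule of depth $k$ thus has the same expected cost in $\mathcal B_k$ as in $\mathcal A_k$, which is at least $w_k$. Hence $\mathcal B_k$ is the required problem. □

### 4.8. Comparison to General Control Problems

Pathwise bounds extend to general dynamic programs (Brown et al. 2010), but rounding does not. The following example uses standard ideas from secret sharing (Shamir 1979) and the sum-check protocol (Lund et al. 1992).

**Theorem 5.** *For each $d$, there is a family of $d$-period control problems with exogenous noise, at most $4d$ controlled states and actions, and terminal reward in $\{0,1\}$, with the following properties. The pathwise bound with zero penalty is exact for every member. Any method that inspects the terminal reward function on fewer than $2^{d-1}$ noise paths loses at least $1/2$ on some member.*

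*Proof.* Let $\mathbb F$ be a field of prime order between $2d+1$ and $4d$. The noise variables $\xi_1,\dots,\xi_d$ are independent and uniform on $\mathbb F\setminus\{0\}$. A member of the family assigns a slope $\sigma(\omega)\in\mathbb F$ to each noise history $\omega$ of length less than $d$. Define secrets by

$$s(\varnothing)=0,\qquad s(\omega\xi)=s(\omega)+\sigma(\omega)\xi.$$

The controlled state starts at $y_0=0$. An action $a_t\in\mathbb F$ gives $y_{t+1}=y_t+a_t\xi_{t+1}$. The reward is one exactly when $y_d=s(\xi_1\cdots\xi_d)$. Playing the true slopes earns one surely, so the pathwise bound is exact.

Choose the slopes independently and uniformly. In a subtree of height $h$, the joint law of any fewer than $2^h$ leaf secrets does not depend on the secret at its root. This is trivial for $h=0$. For $h>0$, at most one child contains $2^{h-1}$ or more of those leaves. That child's secret is uniform, and by induction the secrets of the other children do not affect the law.

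Consequently, any fixed set of fewer than $2^{d-1}$ leaf secrets is independent of $\sigma(\varnothing)$. The same holds for adaptive inspection, since each transcript specifies the values on a fixed set of leaves. The first action thus equals $\sigma(\varnothing)$ with probability $1/|\mathbb F|$. Otherwise the controlled state differs from the secret at date 1. Each later action can repair such a difference for at most one value of the next noise variable. The expected reward is therefore at most $d/(|\mathbb F|-1)\le1/2$. □

## 5. Conclusion

In optimal stopping, a tight pathwise bound is enough to construct a good policy, at a simulation cost almost linear in the reciprocal of the gap. Minimizing the upper bound is therefore a sound way to search for policies. Two questions remain:

- *Implementation.* The constants in the Bernoulli factory and in the final refinement are large. It would be useful to know whether a simpler splitting rule retains a constant-factor guarantee, and how it performs on the option pricing instances of Desai et al.

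- *Intermediate Control Problems.* Theorem 1 concerns one irreversible decision, and Theorem 5 uses a growing number of controlled states. We do not know whether an equally cheap rounding procedure exists for storage problems or for options with many exercise rights.

## References

Alfonsi A, Kebaier A, Lelong J (2026) How can the dual martingale help solving the primal optimal stopping problem? arXiv:2602.09950.

AmaniHamedani A, Aouad A, Işık S, Kesselheim T, Saberi A (2026) Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

Andersen L, Broadie M (2004) Primal-dual simulation algorithm for pricing multidimensional American options. *Management Sci.* 50(9):1222–1234.

Belomestny D, Schoenmakers J (2021) From optimal martingales to randomized dual optimal stopping. arXiv:2102.01533.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4):785–801.

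Chen N, Glasserman P (2007) Additive and multiplicative duals for American option pricing. *Finance Stochastics* 11(2):153–179.

Chen Y, Goldberg DA (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227. (Numbering refers to the version with this title.)

Desai VV, Farias VF, Moallemi CC (2012) Pathwise optimization for optimal stopping problems. *Management Sci.* 58(12):2292–2308.

Gehring FW (1973) The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* 130:265–277.

Gupta A, Pál M, Ravi R, Sinha A (2005) What about Wednesday? Approximation algorithms for multistage stochastic optimization. *Proc. APPROX-RANDOM*, 86–98.

Haugh MB, Kogan L (2004) Pricing American options: A duality approach. *Oper. Res.* 52(2):258–270.

Holtz O, Nazarov F, Peres Y (2011) New coins from old, smoothly. *Constructive Approximation* 33(3):331–363.

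Hoover DN, Keisler HJ (1984) Adapted probability distributions. *Trans. Amer. Math. Soc.* 286(1):159–201.

Keane MS, O'Brien GL (1994) A Bernoulli factory. *ACM Trans. Modeling Comput. Simulation* 4(2):213–219.

Longstaff FA, Schwartz ES (2001) Valuing American options by simulation: A simple least-squares approach. *Rev. Financial Stud.* 14(1):113–147.

Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. *J. ACM* 39(4):859–868.

Rogers LCG (2002) Monte Carlo valuation of American options. *Math. Finance* 12(3):271–286.

Schoenmakers J, Zhang J, Huang J (2013) Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. *SIAM J. Financial Math.* 4(1):86–116.

Shamir A (1979) How to share a secret. *Comm. ACM* 22(11):612–613.

Villén-Altamirano M, Villén-Altamirano J (1991) RESTART: A method for accelerating rare event simulations. *Proc. 13th Internat. Teletraffic Congress*, 71–76.
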